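# Tight Rank Bounds for Woodbury Updates of Projected Hessian Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-based simultaneous perturbation methods change an $N\times N$ Hessian estimate by a low-rank term, and then pass it through an operator $\Upsilon$ that makes it positive definite. Prashanth et al. (2013) proposed updating the inverse with Woodbury's identity. Such an update is exact only if the output of $\Upsilon$ also changes by a low-rank term. We determine how small this rank can be.

We consider all Borel operators that return positive semidefinite matrices and fix every matrix with spectrum in $[\epsilon,1/\epsilon]$, where $\epsilon\le1/2$. The inputs are symmetric, have norm at most $1/\epsilon$, and change by rank one. If the output must have eigenvalues at least $\epsilon$, as with eigenvalue clipping, the optimal rank is $\Theta(\sqrt N)$. Clipping itself needs rank at least $N-1$. Without that requirement, the optimal expected rank of a randomized operator is
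$$\Theta\big(\ell\ln(e\sqrt N/\ell)\big),\qquad \ell=\min\{\ln\epsilon^{-2},\sqrt N\}.$$
When only outer products of $\pm1$ vectors are allowed as changes, we prove a lower bound of order $N^{1/3}$ for operators whose output has eigenvalues at least $\epsilon$.

## 1 Introduction

A *Newton-based simultaneous perturbation method* builds a Hessian estimate from a few simulations per iteration. In the labor staffing algorithm SASOC-H of Prashanth et al. (2013), the estimate follows
$$H(n+1)=(1-b(n))H(n)+z(n)\,\Delta(n)\widehat\Delta(n)^T. \tag{1}$$
Here $b(n)\in(0,1)$ is a step-size, $z(n)$ is a scalar obtained from simulation, and $\Delta(n),\widehat\Delta(n)\in\{\pm1\}^N$. The estimate may be indefinite, so the Newton step uses $\Upsilon(H(n))^{-1}$. Their analysis allows a general projection $\Upsilon$. Their implementation symmetrizes the matrix and clips its eigenvalues to $[\epsilon,1/\epsilon]$.

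A main proposal of that paper is to replace matrix inversion by a rank-one Woodbury step. This step is exact for $H(n)^{-1}$, but the algorithm needs $\Upsilon(H(n))^{-1}$. The authors therefore apply $\Upsilon$, by an eigen-decomposition, after every Woodbury step. Their last lemma identifies the result with $\Upsilon(H(n))^{-1}$. The two can differ once the projection is active: for $N=1$, a move from $H=1$ to $H=-1$ gives $\epsilon$ in one case and $1/\epsilon$ in the other.

We ask how far the proposal can be taken by choosing $\Upsilon$ better. For invertible matrices, $\operatorname{rank}(X^{-1}-Y^{-1})=\operatorname{rank}(X-Y)$. The question is therefore:

> If $\Upsilon$ leaves well-conditioned positive definite matrices alone, how small can the rank of $\Upsilon(A+uu^T)-\Upsilon(A)$ be made?

We call the worst-case value the *Woodbury rank* of $\Upsilon$.

### 1.1 Contributions to theory and methodology

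Let $\epsilon\le1/2$ and $\kappa=\epsilon^{-2}$. All operators below are Borel, take positive semidefinite values, and fix the matrices with spectrum in $[\epsilon,1/\epsilon]$. Rank is measured on inputs of norm at most $1/\epsilon$, and in expectation for randomized operators. Theorems 1–3 give the following.

| Class of operators | Least Woodbury rank |
|---|---|
| Output $\succeq\epsilon I$, deterministic or randomized | $\Theta(\sqrt N)$ |
| $\ln\kappa\ge\sqrt N$, deterministic or randomized | $\Theta(\sqrt N)$ |
| $\ln\kappa\le\sqrt N$, randomized | $\Theta\big(\ln\kappa\cdot\ln(e\sqrt N/\ln\kappa)\big)$ |

The lower bounds assume neither continuity nor that the operator acts on eigenvalues. The operators attaining the last two rows satisfy Assumption (A4) of Prashanth et al., a continuity and boundedness condition. The operator attaining the first row is discontinuous.

The table allows arbitrary symmetric rank-one changes. Theorem 4 shows that operators in the first row still need rank $\Omega(N^{1/3})$ for the Bernoulli changes in (1).

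### 1.2 Contributions to practice

No choice of projection in these classes makes a Woodbury correction of dimension-free rank exact. An implementation must accept a larger rank, update a factorization instead, or let the modified Hessian depend on past estimates (Remark 3). Our bounds concern rank and are not lower bounds on running time. They are asymptotic in $N$, and we have not optimized the constants.

## 2 Related Work

Two lines of work bear on the question: second-order stochastic optimization, and low-rank updates of matrix functions.

### 2.1 Stochastic Optimization

In Spall (2000), an averaged Hessian estimate is mapped to a positive definite matrix before it is inverted. Such modifications are classical in deterministic optimization (Gill et al. 1981). In Prashanth et al. (2013) and Rastogi et al. (2016), the matrix inversion lemma is applied to the unmodified estimate.

In Zhu et al. (2019), it is pointed out that the eigenvalue modification then remains as a cubic-cost step. They reach $O(N^2)$ operations per iteration by updating a symmetric indefinite factorization and modifying its middle factor. Unlike that work, which replaces the Woodbury update, we study its limits over all operators.

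### 2.2 Low-Rank Updates of Matrix Functions

In Bernstein and Van Loan (2000), it is shown that a rational function of degree $d$ turns a rank-one change into a change of rank at most $d$. In Beckermann et al. (2020), rational Krylov methods give low-rank *approximations* to updates of other functions, including the sign function. Numerical ranks that are products of two logarithms are familiar from Zolotarev's problem (Beckermann and Townsend 2017).

These results concern a given scalar function. They do not provide an operator of the kind we need, since a rational function that equals the identity on an interval equals it everywhere. Unlike them, we require exact low rank and allow arbitrary maps between matrices. We know of no earlier bounds on the optimal Woodbury rank other than the trivial ones, $1$ and $N$.

We borrow several tools. Our filter uses the product of Newman (1964). Applying a filter to a random subspace is standard in eigensolvers and range finders (Polizzi 2009; Halko et al. 2011). The lower bound uses Löwner's formula for a rank-one update with prescribed eigenvalues (see Gu and Eisenstat 1994), the inverse of a Cauchy matrix (Schechter 1959), and the common device of rotating a hard instance at random.

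Section 3 sets up the problem, Section 4 gives the constructions, and Section 5 develops the lower bounds. The remaining proofs are in the Appendix.

## 3 Problem Formulation

We use the following notation.

- $\mathbb S_N$ is the space of real symmetric $N\times N$ matrices, with the operator norm. The Euclidean norm of a vector is $|x|$. Non-symmetric estimates are symmetrized before $\Upsilon$ is applied.
- $\epsilon\in(0,1/2]$ and $\kappa=\epsilon^{-2}$.
- $\ell=\min\{\ln\kappa,\sqrt N\}$ and $R=\ell\ln(e\sqrt N/\ell)$. This expression increases in $\ell$ on $[1,\sqrt N]$, so
$$\max\{\ell,\ln(e\sqrt N)\}\le R\le\sqrt N. \tag{2}$$
- $c$ and $C$ denote positive absolute constants that may change between occurrences.

An *operator* is a Borel map $\Upsilon:\mathbb S_N\to\mathbb S_N$. A *randomized operator* also depends, jointly measurably, on a random seed that is drawn once.

### 3.1 The Objective

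The Woodbury rank of $\Upsilon$ is
$$r(\Upsilon)=\sup\ \mathbb E\operatorname{rank}\big(\Upsilon(A')-\Upsilon(A)\big).$$
The supremum is over $A,A'\in\mathbb S_N$ of norm at most $1/\epsilon$ with $\operatorname{rank}(A'-A)=1$. The expectation is over the seed, so the pair is fixed before the seed is drawn.

We write $r^\pm(\Upsilon)$ for the same supremum restricted to $A'-A=z\Delta\Delta^T$, with $z\in\mathbb R$ and $\Delta\in\{\pm1\}^N$.

### 3.2 Assumptions

Each result says which of the following it uses. For randomized operators they must hold for every seed.

**(B1)** $\Upsilon(A)\succeq0$ for all $A$, and $\Upsilon(A)=A$ whenever $\epsilon I\preceq A\preceq\epsilon^{-1}I$.

**(B2)** $\Upsilon(A)\succeq\epsilon I$ for all $A$.

**(B3)** $\Upsilon$ is uniformly continuous with positive definite values, and $\Upsilon(A)$ and $\Upsilon(A)^{-1}$ are bounded on bounded sets.

Condition (B3) restates Assumption (A4) of Prashanth et al. Eigenvalue clipping satisfies all three conditions. Under (B1), small changes of $I$ show that $r(\Upsilon)\ge r^\pm(\Upsilon)\ge1$.

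**Remark 1.** The factor $1-b(n)$ in (1) does not weaken our lower bounds. Suppose that $\Upsilon$ has invertible values. Suppose also that, for some $b\in(0,1)$ and some scalar $\alpha$, the matrix
$$\Upsilon\big((1-b)H+z\Delta\Delta^T\big)^{-1}-\alpha\,\Upsilon(H)^{-1}$$
has rank at most $r_0$ for all $H,z,\Delta$. Subtracting the case $z=0$ gives $r^\pm(\Upsilon)\le2r_0$. The same argument applies to general rank-one changes.

## 4 Our operators

For $t\ge0$, let $D_t$ be the diagonal matrix with entries $\min\{1,\max\{0,t-i+1\}\}$, $i=1,\dots,N$. Then $D_0=0$, and $D_t=I$ for $t\ge N$. If $|t-t'|\le j$ for an integer $j$, then $D_t$ and $D_{t'}$ differ in at most $j+1$ entries.

### 4.1 A deterministic operator

Clipping is a low-rank correction while only a few eigenvalues are out of range. For each such eigenvalue, we also overwrite about $\sqrt N$ rows and columns by those of the identity. By the time clipping becomes a high-rank correction, the whole matrix has been overwritten.

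The construction takes three inputs:

- an interval $J\subset(0,\infty)$ containing $1$;
- a Borel function $\psi:\mathbb R\to J$ that is the identity on $J$;
- a function $\phi:\mathbb R\to[0,1]$ that is non-increasing on $(-\infty,1]$, non-decreasing on $[1,\infty)$, zero at $1$, and equal to $1$ outside $J$.

With $s=\lceil\sqrt N\rceil$, set
$$\nu(A)=\operatorname{tr}\phi(A),\qquad D=D_{s\nu(A)},\qquad \Upsilon(A)=D+(I-D)^{1/2}\psi(A)(I-D)^{1/2}. \tag{3}$$

**Theorem 1.** *The operator (3) takes values with spectrum in $J$, and fixes every $A$ with $\phi(A)=0$. For all $A,A'\in\mathbb S_N$ that differ by rank one,*
$$\operatorname{rank}\big(\Upsilon(A')-\Upsilon(A)\big)\le4\lceil\sqrt N\rceil+3.$$
*One choice of $(J,\psi,\phi)$ satisfies (B1) and (B2). Another satisfies (B1) and (B3).*

**Remark 2.** Theorem 1 applies directly to additive Hessian recursions, such as the feedback recursion of Spall (2009). For (1), take $J=(0,\infty)$, let $\psi=1$ outside $J$, and let $\phi$ be the indicator of the complement of $J$. Put $\pi(n)=\prod_{i<n}(1-b(i))$.

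The matrix $\pi(n)\Upsilon(H(n)/\pi(n))$ is positive definite, and it equals the symmetrized estimate whenever that estimate is positive definite. Each iteration multiplies it by $1-b(n)$ and adds a term of rank at most $8s+6$. This variant has no uniform lower bound on its eigenvalues.

### 4.2 A randomized operator

For moderate $\kappa$ we can do better. A rational filter directs the added columns towards the negative eigenspace, and it changes by low rank when its argument does.

**Lemma 1.** *Let $0<a\le1/4$ and $0<\gamma\le1$. There is a real rational function $f$, bounded on $\mathbb R$ and of degree at most $C\ln(1/a)\ln(e/\gamma)$, such that*
$$f(y)^2\ge-y\ \text{ on }[-2,0],\qquad f(y)^2\le\gamma y/2\ \text{ on }[a/4,1].$$

Rescale all matrices by $\epsilon$, so that the inputs of interest have $\|A\|\le1$. Other inputs first have their eigenvalues clipped to $[-1,1]$. Set $a=1/\kappa$, $\gamma=R^2/N$ and $s=\lceil R\rceil$. The operator uses:

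- $\nu(A)=\operatorname{tr}\phi(A)$, where $\phi$ is $1$ on $(-\infty,a/2]$, $0$ on $[a,\infty)$, and linear in between;
- a cutoff $\chi$ that is $1$ on $[0,s]$, $0$ on $[s+1,\infty)$, and linear in between;
- $F=f(A-\tfrac a4I)$ and $G=OD_{64s\nu(A)}O^T$, where the seed $O$ is a Haar-distributed orthogonal matrix.

Writing $X_+$ for the positive part of a symmetric matrix, define
$$\Upsilon_0(A)=A+\chi(\nu(A))\big(\tfrac a2I-A\big)_++\tfrac2\gamma FGF,\qquad \Upsilon(A)=\tfrac a4I+\big(\Upsilon_0(A)-\tfrac a4I\big)_+. \tag{4}$$

**Theorem 2.** *For all $N$ and $\epsilon\in(0,1/2]$, there is a randomized operator satisfying (B1) and (B3) with $r(\Upsilon)\le CR$. One may take (4), scaled back, if $\ln\kappa<\sqrt N$, and the deterministic operator (3) otherwise.*

## 5 Notes on optimality

The lower bound studies the subspace $\ker(\Upsilon(A)-A)$, on which the operator changes nothing. The quadratic form of $A$ is non-negative on this subspace. We show that a small Woodbury rank would force it to contain a negative direction.

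### Step 1: A rank-one change that tilts many directions

For invertible $B\in\mathbb S_m$, write $\|x\|_B=(x^T|B|x)^{1/2}$, where $|B|=(B^2)^{1/2}$. The next lemma gives a rank-one change that moves every direction of the positive eigenspace. The amount it moves does not deteriorate with the dimension.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge1$ be an integer and $p\ge1$ be real, and put*
$$\sigma=e^{-3k/p},\qquad K=e^{C_0p}.$$
*Then there are $B,B'\in\mathbb S_{2k}$ with $\operatorname{rank}(B'-B)=1$. Each has $k$ positive and $k$ negative eigenvalues, all simple and with moduli in $[\sigma,1]$. Moreover:*

*(a) $\|x\|_B\le K\|x\|_{B'}$ for all $x$;*

*(b) $\|x_-\|_B\ge K^{-1}\|x\|_{B'}$ for all $x\in Q'$.*

*Here $Q$ and $Q'$ are the spans of the positive eigenvectors of $B$ and $B'$, and $x=x_++x_-$ with $x_+\in Q$ and $x_-\in Q^\perp$.*

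This already settles the case of clipping. By (b), $Q\cap Q'=\{0\}$, so $Q+Q'=\mathbb R^{2k}$. If $B_+y=B'_+y$, both sides vanish, so $y\perp Q+Q'$ and $y=0$. Clipping sends $\epsilon I+B$ to $\epsilon I+B_+$, and likewise for $B'$. Taking $k=\lfloor N/2\rfloor$, and padding with a zero when $N$ is odd, shows that clipping has Woodbury rank at least $N-1$.

### Step 2: Non-negative subspaces cannot move slowly

For subspaces $E$ and $E'$, put
$$d(E,E')=\max\{\dim E,\dim E'\}-\dim(E\cap E').$$
Since $\ker\Phi\cap\ker(\Phi-\Phi')\subset\ker\Phi'$, and symmetrically, any two matrices $\Phi,\Phi'\in\mathbb S_N$ and any subspace $W$ satisfy
$$d(W\cap\ker\Phi,\ W\cap\ker\Phi')\le\operatorname{rank}(\Phi-\Phi'). \tag{5}$$

**Lemma 3.** *Let $k,p,\sigma,K$ be as in Lemma 2, and let $m\ge2k$. Suppose that each $X\in\mathbb S_m$ with $\|X\|\le1$ is assigned a random subspace $E(X)\subset\mathbb R^m$ such that:*

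*(i) $x^TXx\ge0$ for all $x\in E(X)$;*

*(ii) $E(X)=\mathbb R^m$ if $X\succeq\sigma I$;*

*(iii) if $\operatorname{rank}(X'-X)=1$, then $E(X)$ and $E(X')$ can be coupled with $\mathbb E\,d(E(X),E(X'))\le\Lambda$.*

*Assume that the laws and the couplings depend measurably on the matrices. Then*
$$\Lambda\ge\min\Big\{\frac k2,\ \frac{m}{400\,kK^4}\Big\}.$$

The proof hides each positive eigenvector of $B$ and $B'$ in a large eigenspace and rotates the pair at random. If $\Lambda$ is small, one subspace then nearly contains most of $Q$ and most of $Q'$. By Lemma 2, a difference of vectors from these two spaces is a negative direction.

### Step 3: Arbitrary rank-one changes

We apply Lemma 3 to $\ker(\Upsilon(A)-A)$ and balance $k$ against $p$.

**Theorem 3.** *Let $\epsilon\in(0,1/2]$. Every deterministic or randomized operator satisfying (B1) has $r(\Upsilon)\ge cR$. If it also satisfies (B2), then $r(\Upsilon)\ge c\sqrt N$.*

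### Step 4: Bernoulli changes

A block of signs can encode a real number to high precision. This lets a Bernoulli change imitate an arbitrary change on a smaller subspace, while added noise hides its effect elsewhere.

**Theorem 4.** *For each $N$ there is $\epsilon_N>0$ with the following property. Let $\Upsilon$ be a deterministic or randomized operator satisfying (B1). If $\epsilon\le\epsilon_N$, or if $\Upsilon$ satisfies (B2), then $r^\pm(\Upsilon)\ge cN^{1/3}$.*

**Remark 3.** The lower bounds rely on $\Upsilon$ being a function of the current estimate alone. With memory, rank two suffices for additive rank-one changes.

Let $X(n)=H(n)-\epsilon I$ be symmetric and change by rank one at each step. Let $\iota(n)$ be its number of non-positive eigenvalues. We maintain $P(n)\succ0$ with $\operatorname{rank}(P(n)-X(n))=\iota(n)$, starting by replacing those eigenvalues with $1$. After a step,
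$$\operatorname{rank}\big(P(n)-X(n+1)\big)\le\iota(n)+1\le\iota(n+1)+2.$$
A congruence brings $P(n)$ to $I$ and $X(n+1)$ to $\operatorname{diag}(d_i)$. At most two of the $d_i$ are positive and different from $1$. Copying them into $P(n)$ restores the invariant. Thus $P(n)+\epsilon I\succ\epsilon I$ changes by rank at most two, and it equals $H(n)$ whenever $H(n)\succ\epsilon I$.

## 6 Conclusions

We asked how well a Hessian projection can be made to fit Woodbury's identity. Under (B1) and (B2), the best rank is of order $\sqrt N$. Under (B1) alone, the best expected rank of a randomized operator is of order $R$. This is of order $\ln N$ for fixed $\epsilon$ and reaches $\sqrt N$ when $\ln\kappa\ge\sqrt N$.

Three cases are not determined here:

- deterministic operators under (B1) with $\ln\kappa=o(\sqrt N)$, where our bounds are $cR$ and $C\sqrt N$;
- operators satisfying all of (B1)–(B3), where our bounds are $c\sqrt N$ and $N$;
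- Bernoulli changes under (B1) and (B2), where our bounds are $cN^{1/3}$ and $C\sqrt N$.

## A Appendix: Rank Analysis

### The operators

**Proof of Theorem 1.** For a unit vector $x$, the value $x^T\Upsilon(A)x$ is a convex combination of $1$ and the eigenvalues of $\psi(A)$. Hence the spectrum of $\Upsilon(A)$ lies in $J$. If $\phi(A)=0$, then $D=0$ and $\psi(A)=A$, so $\Upsilon(A)=A$.

By symmetry we may take $A'=A+uu^T$. The ordered eigenvalues interlace: $\lambda_1\le\lambda_1'\le\lambda_2\le\dots\le\lambda_N'$. So any non-decreasing $g:\mathbb R\to[0,1]$ satisfies
$$0\le\operatorname{tr}g(A')-\operatorname{tr}g(A)\le g(\lambda'_N)-g(\lambda_1)\le1.$$
The function $\phi$ is the sum of a non-decreasing and a non-increasing function with values in $[0,1]$. Their traces move in opposite directions, so
$$|\nu(A')-\nu(A)|\le1. \tag{6}$$

If both counts are at least $s$, then $\Upsilon(A)=\Upsilon(A')=I$. Otherwise both are below $s+1$, and each matrix has at most $s$ eigenvalues outside $J$. Then $\operatorname{rank}(\psi(A')-\psi(A))\le2s+1$. The change in $D$ affects at most $s+1$ rows and $s+1$ columns of (3), which adds rank at most $2s+2$. The total is at most $4s+3$.

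For (B1) and (B2), take $J=[\epsilon,1/\epsilon]$, let $\psi$ clip to $J$, and let $\phi$ be the indicator of the complement of $J$.

For (B1) and (B3), take $J=[\epsilon/2,2/\epsilon]$, let $\psi$ clip to $J$, and let $\phi$ be continuous, piecewise linear and zero on $[\epsilon,1/\epsilon]$. Lipschitz scalar functions are Lipschitz on $\mathbb S_N$ in the Frobenius norm. Every factor in (3) is therefore bounded and uniformly continuous. ∎

**Proof of Lemma 1.** Put $c_j=2^ja/4$ for $0\le j\le j_*$, where $j_*$ is the first index with $c_{j_*}\ge2$. Then $j_*\le C\ln(1/a)$. Define
$$\omega(y)=\sqrt{c_0}+\sum_j\frac{\sqrt{c_j}\,y^2}{y^2+c_j^2},\qquad P(y)=\prod_j(c_j-y)^{2q},\qquad S(y)=\frac{2P(y)}{P(y)+P(-y)}.$$
Let $f=3\omega S$. It is bounded on $\mathbb R$ and has degree at most $2(j_*+1)(q+1)$.

Let $y\in[-2,0]$. Then $S(y)\ge1$. If $|y|\le c_0$, then $\omega(y)\ge\sqrt{|y|}$. Otherwise some $c_j$ lies in $(|y|/2,|y|]$, and its term in $\omega$ is at least $\sqrt{|y|/8}$. In both cases $f(y)^2\ge|y|$.

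Let $y\in[a/4,1]$. Summing separately over $c_j\le y$ and $c_j>y$ gives
$$\omega(y)\le\Big(1+\frac1{1-2^{-1/2}}+\frac1{1-2^{-3/2}}\Big)\sqrt y\le6\sqrt y.$$
Every ratio $|c_j-y|/(c_j+y)$ is at most $1$, and one of them is at most $1/3$. Thus $S(y)\le2\cdot9^{-q}$ and $f(y)^2\le1296\cdot81^{-q}y$. Take $q=\lceil\log_{81}(2592/\gamma)\rceil$. ∎

**Proof of Theorem 2.** If $\ln\kappa\ge\sqrt N$, then $R=\sqrt N$ and Theorem 1 applies. Assume $\ell=\ln\kappa$ and work in the rescaled units.

If $aI\preceq A\preceq I$, then $\nu(A)=0$ and $\Upsilon(A)=A$. Always $\Upsilon(A)\succeq\frac a4I$. For each seed, the map is continuous on the compact unit ball, and the initial clipping is Lipschitz. This proves (B1) and (B3).

*Claim: for each $A$ with $\|A\|\le1$, we have $\Upsilon(A)=\Upsilon_0(A)$ with probability at least $1-1/N$.*

If $\nu(A)\le s$, then $\Upsilon_0(A)\succeq\frac a2I$ and there is nothing to prove. Suppose $\nu(A)>s$. Let $V$ be the span of the eigenvectors of $A$ with eigenvalues below $a/2$, and put $\tau=\lfloor64s\nu(A)\rfloor$. Since $\dim V\le\nu(A)$, we have $\tau\ge64s^2$ and $\tau\ge64\dim V$. We first show that, with probability at least $1-1/N$,
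$$v^TGv\ge\gamma|v|^2\qquad\text{for all }v\in V. \tag{7}$$

If $\tau\ge N$, then $G=I$ and (7) holds. Otherwise $G$ dominates a uniformly random orthogonal projector of rank $\tau$. Realize it as the projector onto the range of a standard Gaussian $N\times\tau$ matrix $Z$. It dominates $ZZ^T/\|Z\|^2$.

We use Theorem II.13 of Davidson and Szarek (2001). For a standard Gaussian $m_1\times m_2$ matrix with $m_1\ge m_2$, each of the events
$$s_{\max}>\sqrt{m_1}+\sqrt{m_2}+t,\qquad s_{\min}<\sqrt{m_1}-\sqrt{m_2}-t$$
for the extreme singular values has probability at most $e^{-t^2/2}$. Take $t=\sqrt\tau/4$. Except with probability $2e^{-\tau/32}$, we get $\|Z\|\le3\sqrt N$ and $|Z^Tv|\ge\frac12\sqrt\tau\,|v|$ on $V$. This gives (7), since $\tau/(36N)\ge\gamma$. By (2), the failure probability is at most $2e^{-2s^2}\le1/N$.

Assume (7), and write $x=v+w$ with $v\in V$ and $w\perp V$. The matrix $F$ preserves $V$, and $0\preceq G\preceq I$. Hence
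$$|G^{1/2}Fx|^2\ge\tfrac12|G^{1/2}Fv|^2-|G^{1/2}Fw|^2\ge\tfrac\gamma2|Fv|^2-|Fw|^2.$$
Put $Y=A-\frac a4I$. Its spectrum lies in $[-2,1]$, and in $[a/4,1]$ on $V^\perp$. Lemma 1 gives
$$x^T\big(\Upsilon_0(A)-\tfrac a4I\big)x\ \ge\ v^T\big(Y+f(Y)^2\big)v+w^T\big(Y-\tfrac2\gamma f(Y)^2\big)w\ \ge\ 0.$$
This proves the claim.

*The rank bound.* Let $A,A'$ lie in the unit ball and differ by rank one. We bound the change in each part of $\Upsilon_0$.

- The middle term vanishes unless $\nu<s+1$. It therefore has rank at most $s$ at each of $A$ and $A'$.
- By (6), $G$ changes by rank at most $64s+1$.
- $F$ changes by rank at most $\deg f$. Indeed, over $\mathbb C$ the function $f$ is a product of $\deg f$ factors $\alpha+\beta/(y-\zeta)$ with $\zeta\notin\mathbb R$, and each factor changes by rank at most one.

The two exceptional events in the claim add at most $2$ to the expected rank. Therefore
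$$r(\Upsilon)\le1+2s+(64s+1)+2\deg f+2.$$
Finally, $\gamma\ge\ell^2/N$, so $\deg f\le C\ell\ln(e\sqrt N/\ell)=CR$. ∎

### The lower bounds

**Proof of Lemma 2.** Put $\rho=e^{1/p}$ and $\mu_i=\rho^{3i}$ for $1\le i\le k$. We construct $B$ and $B'$ with spectra
$$\mathcal S=\{-\mu_i,\ \mu_i/\rho^2\}_{i\le k},\qquad\mathcal T=\{-\mu_i/\rho,\ \mu_i\}_{i\le k}.$$
Multiplying both by $\sigma=\rho^{-3k}$ at the end puts the moduli in $[\sigma,1]$ and does not affect (a) or (b). We call these $4k$ numbers *nodes*, and $i$ their *index*.

*The matrices.* In increasing order the nodes alternate between $\mathcal S$ and $\mathcal T$, starting in $\mathcal S$. The partial fraction expansion therefore has the form
$$\frac{\prod_{t\in\mathcal T}(x-t)}{\prod_{s\in\mathcal S}(x-s)}=1-\sum_{s\in\mathcal S}\frac{u_s^2}{x-s},\qquad u_s^2=\frac{\prod_{t\in\mathcal T}|s-t|}{\prod_{s'\in\mathcal S\setminus\{s\}}|s-s'|}. \tag{8}$$
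Take $u_s>0$, $B=\operatorname{diag}(s)_{s\in\mathcal S}$ and $B'=B+uu^T$. By the matrix determinant lemma, $B'$ has spectrum $\mathcal T$. Its unit eigenvector for $t$ has entries $u_sv_t/(t-s)$ for some $v_t>0$. Differentiating (8) at $x=t$ gives
$$v_t^2=\frac{\prod_{s\in\mathcal S}|t-s|}{\prod_{t'\in\mathcal T\setminus\{t\}}|t-t'|}.$$

Normalize the eigenbasis of $B$ in $\|\cdot\|_B$ and that of $B'$ in $\|\cdot\|_{B'}$. The matrix taking coordinates in the second basis to coordinates in the first has entries
$$g_{st}=\frac{\alpha_s\beta_t}{t-s},\qquad\alpha_s=|s|^{1/2}u_s,\qquad\beta_t=|t|^{-1/2}v_t.$$
Let $g_0$ be its $k\times k$ block with $s<0$ and $t>0$. Statement (a) says $\|g\|\le K$. Statement (b) says $\|g_0^{-1}\|\le K$.

*The products.* Write $x\lesssim y$ if $x\le e^{Cp}y$, and $x\approx y$ if also $y\lesssim x$. For distinct nodes $x$ and $y$,
$$|x-y|=\max\{|x|,|y|\}\,(1\pm\rho^{-l})$$
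for an integer $l\ge0$, with the plus sign when $l=0$. For fixed $x$, each $l$ occurs at most four times. Moreover,
$$\sum_{l\ge1}\ln(1+\rho^{-l})\le-\sum_{l\ge1}\ln(1-\rho^{-l})\le-p\int_0^\infty\ln(1-e^{-y})\,dy=\frac{\pi^2p}6.$$
So in a product over distinct nodes $y\ne x$, replacing every $|x-y|$ by $\max\{|x|,|y|\}$ changes the value by a factor $\approx1$. It follows that
$$u_s^2\approx|s|\,h(|s|),\qquad v_t^2\approx\frac{|t|}{h(|t|)},\qquad h(y)=\prod_{l=1}^k\frac{\max\{y,\mu_l/\rho\}}{\max\{y,\mu_l/\rho^2\}}.$$

For $y\in[\mu_i/\rho^2,\mu_i]$, the factors of $h(y)$ equal $1$ when $l<i$ and $\rho$ when $l>i$. The remaining factor lies in $[1,\rho]$. Thus $h(y)\approx\rho^{k-i}$. For $s$ of index $i$ and $t$ of index $j$, this gives
$$\alpha_s\approx\rho^{(5i+k)/2},\qquad\beta_t\approx\rho^{(j-k)/2},\qquad|g_{st}|\lesssim\rho^{(5i+j)/2-3\max\{i,j\}}\le\rho^{-|i-j|/2}.$$
Since $\sum_{l\ge0}\rho^{-l/2}\le1+2p$, all absolute row and column sums of $g$ are $\lesssim1$. Hence $\|g\|\lesssim1$.

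*The inverse of $g_0$.* The entries of $g_0$ are $\alpha_{-\mu_i}\beta_{\mu_j}/(\mu_i+\mu_j)$. The Cauchy matrix with entries $1/(\mu_i+\mu_j)$ has an inverse with entries (Schechter 1959)
$$\frac{w_iw_j}{\mu_i+\mu_j},\qquad w_i=\frac{\prod_l(\mu_i+\mu_l)}{\prod_{l\ne i}(\mu_i-\mu_l)}.$$
The product estimate gives $|w_i|\approx\mu_i$. Therefore
$$|(g_0^{-1})_{ji}|\lesssim\rho^{3i+3j-(5i+j)/2-3\max\{i,j\}}=\rho^{(i+5j)/2-3\max\{i,j\}}\le\rho^{-|i-j|/2}.$$
As before, $\|g_0^{-1}\|\lesssim1$. ∎

**Proof of Lemma 3.** Put $L=\lfloor m/(2k)\rfloor\ge m/(4k)$ and $\eta=1/(5K^2)$.

*Padding and rotating.* Choose a diagonal matrix $\Gamma$ of order $m-2k$ that contains each positive eigenvalue of $B$ and of $B'$ at least $L-1$ times. Set its remaining diagonal entries to $1$. Let
$$A=B\oplus\Gamma,\qquad A'=B'\oplus\Gamma,$$
and regard $Q$ and $Q'$ as subspaces of $\mathbb R^m$. By Lemma 2(a), $\|x\|_A\le K\|x\|_{A'}$ on $\mathbb R^m$.

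Let $U$ be a Haar-distributed orthogonal matrix. Given $U$, use the coupling in (iii) to draw
$$E=U^TE(UAU^T),\qquad E'=U^TE(UA'U^T).$$
Then $\mathbb E\,d(E,E')\le\Lambda$, and $x^TAx\ge0$ on $E$.

Reversing the $k$ negative eigenvalues of $UAU^T$ one at a time leads to a matrix $\succeq\sigma I$. This takes $k$ rank-one steps within the unit ball. By (iii), each step changes the expected dimension of the assigned subspace by at most $\Lambda$. The same holds for $A'$, so (ii) gives
$$\mathbb E\operatorname{codim}E\le k\Lambda,\qquad\mathbb E\operatorname{codim}E'\le k\Lambda.$$

*$E$ nearly contains most of $Q$.* Let $\Pi$ be the orthogonal projector onto $(|A|^{1/2}E)^\perp$. Let $O$ be any orthogonal matrix commuting with $A$. Then $UO$ is Haar-distributed and $(UO)A(UO)^T=UAU^T$. So $O^TE$ has the same law as $E$, and $\mathbb E\Pi$ commutes with $O$. It follows that $\mathbb E\Pi$ is a scalar on each eigenspace of $A$.

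The $k$ positive unit eigenvectors $e_1,\dots,e_k$ of $B$ lie in distinct eigenspaces of $A$, each of dimension at least $L$. Thus
$$\mathbb E\sum_{i=1}^k|\Pi e_i|^2\le\frac{\mathbb E\operatorname{tr}\Pi}{L}\le\frac{k\Lambda}L.$$
Let $\xi$ be the number of singular values of $\Pi|_Q$ that exceed $\eta$. Then $\mathbb E\xi\le k\Lambda/(L\eta^2)$.

The $\|\cdot\|_A$-distance from $x$ to $E$ is the Euclidean length of $\Pi|A|^{1/2}x$, and $|A|^{1/2}Q=Q$. Let $T$ be the $\|\cdot\|_A$-orthogonal projection onto $E$. There is then a subspace $V\subset Q$ of dimension $k-\xi$ with
$$\|Tx-x\|_A\le\eta\|x\|_A\qquad(x\in V).$$

The same argument for $A'$ gives a projection $T'$ onto $E'$ and a subspace $V'\subset Q'$ of dimension $k-\xi'$. They satisfy $\mathbb E\xi'\le k\Lambda/(L\eta^2)$ and
$$\|T'x-x\|_{A'}\le\eta\|x\|_{A'}\qquad(x\in V').$$

*A negative direction.* We claim that almost surely
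$$\xi+\xi'+d(E,E')\ge k. \tag{9}$$
On $V'$, the linear condition $T'x\in E$ has codimension at most $d(E,E')$. The condition $x_+\in V$ has codimension at most $\xi$. If (9) fails, some $x\in V'$ with $\|x\|_{A'}=1$ satisfies both.

Then $y=T'x-Tx_+$ lies in $E$. Since $\|x_+\|_A\le\|x\|_A\le K$,
$$\|y-x_-\|_A\le\|T'x-x\|_A+\|Tx_+-x_+\|_A\le2K\eta=\frac2{5K}.$$
The vector $x_-$ lies in the negative eigenspace of $A$, and $\|x_-\|_A\ge1/K$ by Lemma 2(b). So the positive spectral component of $y$ has $\|\cdot\|_A$-norm at most $2/(5K)$. Its negative component has norm at least $3/(5K)$. Hence $y^TAy<0$, which contradicts $y\in E$.

Taking expectations in (9),
$$k\le\Lambda+\frac{50K^4k\Lambda}L\le\Lambda+\frac{200K^4k^2\Lambda}m.$$
One of the last two terms is at least $k/2$, which proves the lemma. ∎

**Proof of Theorem 3.** Write $\Phi(A)=\Upsilon(A)-A$. Set
$$x=\sqrt N/\ell\ge1,\qquad p=1+\frac{\ln x}{4C_0},\qquad k=\lfloor p\ell/3\rfloor.$$
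Then $R=\ell\ln(ex)$, $R/(4C_0)\le p\ell\le R$, and $K^4=e^{4C_0}x$.

If $k=0$, then $R<12C_0$, and $r(\Upsilon)\ge1$ suffices. Otherwise $R/(24C_0)\le k\le R/3$. In particular $2k\le N$, by (2).

Apply Lemma 3 with $m=N$ and $E(X)=\ker\Phi(X/\epsilon)$.

- Condition (i) holds because $\Upsilon\succeq0$.
- Condition (ii) holds because $\sigma\ge e^{-\ell}\ge\epsilon^2$.
- Condition (iii) holds with $\Lambda=r(\Upsilon)+1$, by (5), when both subspaces use the same seed.

Since $x/\ln^2(ex)\ge e/4$ for $x\ge1$,
$$\frac N{kK^4}\ge\frac{3\ell^2x^2}{Re^{4C_0}x}=3e^{-4C_0}R\,\frac x{\ln^2(ex)}\ge cR.$$
Hence $2r(\Upsilon)\ge r(\Upsilon)+1\ge cR$.

Now assume (B2) as well. For any $\epsilon'\in(0,1/2]$, define
$$\Upsilon'(X)=\frac{\Upsilon(\epsilon I+\epsilon'X)-\epsilon I}{\epsilon'}. \tag{10}$$
If $\|X\|\le1/\epsilon'$, then $\|\epsilon I+\epsilon'X\|\le1+\epsilon\le1/\epsilon$. So $\Upsilon'$ satisfies (B1) with parameter $\epsilon'$. With that parameter, $r(\Upsilon')\le r(\Upsilon)$ and $r^\pm(\Upsilon')\le r^\pm(\Upsilon)$. Applying the first part with $\epsilon'=e^{-\sqrt N}$ gives $r(\Upsilon)\ge c\sqrt N$. ∎

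**Proof of Theorem 4.** By (10), it suffices to treat the case $\epsilon\le\epsilon_N$. Since $r^\pm\ge1$, we may assume that $N$ is large. Take $p=1$, so that $K$ is an absolute constant, and set
$$\sigma=e^{-3k},\qquad m=2k^2,\qquad q=\lceil\log_2(32m^4/\sigma)\rceil\le Ck.$$
Choose the largest $k$ with $mq\le N$. Then $k\ge cN^{1/3}$.

*Encoding vectors by signs.* Take $m$ disjoint blocks of $q$ coordinates. Let $w_i$ be the unit vector $h^{-1}(2^{-1},\dots,2^{-q})$ supported on block $i$, where $1/2\le h\le1/\sqrt3$. Identify $W=\operatorname{span}(w_1,\dots,w_m)$ with $\mathbb R^m$, and extend the $w_i$ to an orthonormal basis of $\mathbb R^N$.

Every number in $[-1,1]$ is within $2^{-q}$ of a sum $\sum_{l=1}^q\pm2^{-l}$. So for each $u\in\mathbb R^m$ with $|u|\le\sqrt2$, there is $\Delta\in\{\pm1\}^N$ such that $v_i=w_i^T\Delta$ satisfies $|v_i-u_i|\le2^{1-q}$ for all $i$. Take the first such $\Delta$ in a fixed order. Since $|v_i|\le2$,
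$$|v_iv_j-u_iu_j|\le2^{3-q}. \tag{11}$$

*A random embedding.* For $X\in\mathbb S_m$ with $\|X\|\le1$, define in the new basis
$$\widetilde X=\begin{pmatrix}X-\frac\sigma2I&0\\0&MI\end{pmatrix}+Z.$$
Here $Z$ is symmetric and independent of the seed of $\Upsilon$. Its entries on and above the diagonal are independent. They are uniform on $[-\frac{\sigma}{4m},\frac{\sigma}{4m}]$ in the upper left block, and uniform on $[-N^4,N^4]$ elsewhere.

The upper left block of $\widetilde X$ lies between $X-\frac{3\sigma}4I$ and $X$. By the Schur complement criterion, we can choose $M$, depending only on $N$, so that $X\succeq\sigma I$ always implies $\widetilde X\succeq\frac\sigma8I$. Then choose $\epsilon_N\le\sigma/8$ so that always $\|\widetilde X\|\le1/\epsilon_N$.

Set $E(X)=W\cap\ker(\Upsilon(\widetilde X)-\widetilde X)$. For $x\in E(X)$,
$$x^TXx\ge x^T\widetilde Xx=x^T\Upsilon(\widetilde X)x\ge0.$$
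This is condition (i) of Lemma 3. Condition (ii) follows from (B1) and the choice of $M$ and $\epsilon_N$.

*The coupling.* By symmetry, let $X'=X+uu^T$ with both matrices in the unit ball. Then $|u|\le\sqrt2$. Choose $\Delta$ as above.

The laws of $\widetilde X+\Delta\Delta^T$ and $\widetilde{X'}$ are translates of one product of uniform distributions. Each upper left entry is shifted by at most $2^{3-q}$, by (11). Every other entry is shifted by at most $|\Delta|^2=N$. The total variation distance between the two laws is therefore at most
$$m^2\cdot\frac{2^{3-q}}{\sigma/(2m)}+N^2\cdot\frac N{2N^4}\le\frac1{2m}+\frac1{2N}\le\frac1m.$$

Use the standard maximal coupling of these two densities, and the same independent seed for both evaluations of $\Upsilon$. With probability at least $1-1/m$, we have $\widetilde{X'}=\widetilde X+\Delta\Delta^T$. On that event we apply (5), and otherwise we use $d\le m$. Thus condition (iii) holds with $\Lambda=r^\pm(\Upsilon)+2$. Lemma 3 gives
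$$3r^\pm(\Upsilon)\ge r^\pm(\Upsilon)+2\ge\frac k{200K^4}\ge cN^{1/3}.\qquad∎$$

## References

- B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions II: Rational Krylov methods. arXiv:2008.11501, 2020.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- D. S. Bernstein and C. F. Van Loan. Rational matrix functions and rank-1 updates. *SIAM J. Matrix Anal. Appl.* 22, 2000.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- P. E. Gill, W. Murray and M. H. Wright. *Practical Optimization*. Academic Press, 1981.
- M. Gu and S. C. Eisenstat. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. *SIAM J. Matrix Anal. Appl.* 15, 1994.
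- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
- E. Polizzi. Density-matrix-based algorithm for solving eigenvalue problems. *Phys. Rev. B* 79, 2009.
- L. A. Prashanth, H. L. Prasad, N. Desai, S. Bhatnagar and G. Dasgupta. Simultaneous perturbation methods for adaptive labor staffing in service systems. arXiv:1312.7430, 2013.
- P. Rastogi, J. Zhu and J. C. Spall. Efficient implementation of enhanced adaptive simultaneous perturbation algorithms. In *Conference on Information Sciences and Systems*, 2016.
- S. Schechter. On the inversion of certain matrices. *Math. Tables Aids Comput.* 13, 1959.
- J. C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Control* 45, 2000.
- J. C. Spall. Feedback and weighting mechanisms for improving Jacobian estimates in the adaptive simultaneous perturbation algorithm. *IEEE Trans. Automat. Control* 54, 2009.
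- J. Zhu, L. Wang and J. C. Spall. Efficient implementation of second-order stochastic approximation algorithms in high-dimensional problems. arXiv:1906.09533, 2019.
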